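# On Positive Eigenvalues of the Asymmetric Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the matrices $A$ for which the Eigenvalue Complementarity Problem (EiCP) has a positive eigenvalue for every strictly copositive matrix $B$. Júdice, Sherali, Ribeiro and Rosa proved that this holds when $A$ is copositive and $-A$ is an $R_0$ matrix. A necessary and sufficient condition, checkable in polynomial time, is obtained for a class that contains their matrices, all copositive-plus matrices and all symmetric copositive matrices. For general copositive matrices, deciding the property is shown to be coNP-hard. Finally, the property is proved for all matrices of order $n$ outside a set whose Gaussian measure is $e^{-\Theta(n)}$. Outside an exponentially small set, an eigenvalue at least a constant times $\sqrt n/\|B\|$ exists for every such $B$.

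**Key Words:** eigenvalue complementarity, copositive matrices, degree theory, computational complexity, random matrices.

## 1 Introduction

For matrices $A,B\in\mathbb R^{n\times n}$, the Eigenvalue Complementarity Problem EiCP$(A,B)$ asks for a number $\lambda>0$ and a vector $x\neq0$ satisfying

$$w=(\lambda B-A)x,\qquad w\ge0,\quad x\ge0,\qquad x^Tw=0. \tag{1.1}$$

No symmetry is assumed. A matrix $M$ is *copositive* if $x^TMx\ge0$ for all $x\ge0$. It is *strictly copositive* ($M\in SC$) if $x^TMx>0$ for $0\ne x\ge0$, and *positive definite* ($M\in PD$) if this holds for all $x\ne0$. It belongs to $R_0$ if $x\ge0$, $Mx\ge0$ and $x^TMx=0$ force $x=0$. We call $A$ *universal* if EiCP$(A,B)$ has a solution for every $B\in SC$.

When $A$ and $B\in PD$ are both symmetric, the EiCP is solvable exactly when $x^TAx>0$ for some $x\ge0$ [14]. For the asymmetric problem, Júdice, Sherali, Ribeiro and Rosa [11, Theorem 2.2] proved that $A$ is universal if it is copositive and $-A\in R_0$, and they asked for weaker conditions. The weakest hypothesis of this kind that we know in the later literature is that $A^T$ be an $S$ matrix, that is, $A^Ty>0$ for some $y\ge0$. It is used in [10], following work on the quadratic EiCP [2]. Recent papers address existence through angular comparisons on subdual cones [13], the localization of eigenvalues [16], and their number [1].

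In this paper, we first replace these sufficient conditions by an exact one for a class of matrices that we call *balanced*. The class contains every $A$ for which $A^T$ is an $S$ matrix, and hence all the matrices of [11, Theorem 2.2]. It also contains all positive semidefinite, copositive-plus and symmetric copositive matrices. A balanced matrix fails to be universal exactly when one linear system is feasible and an associated principal submatrix has an even number of positive eigenvalues. This can be tested in polynomial time. We then prove that, unless P = NP, no polynomial test is exact for all copositive matrices.

We also show that the conclusion of [11, Theorem 2.2] holds for most matrices. If $A$ has independent standard normal entries, the hypotheses of that theorem hold with probability at most $2^{-n}$, and the $S$ matrix condition holds with probability $1/2$. We prove that $A$ is universal with probability $1-e^{-\Theta(n)}$, and we bound the eigenvalue from below.

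Section 2 contains the exact criterion, Section 3 the hardness result, and Section 4 the probabilistic theorem. Section 5 gives some conclusions.

## 2 A Necessary and Sufficient Condition for the Existence of a Solution

Throughout, $e$ is a vector of ones, $e^i$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Eigenvalues of a matrix are counted with algebraic multiplicity.

The problem LCP$(q,M)$ asks for $x\ge0$ with $w=q+Mx\ge0$ and $x^Tw=0$. A solution with support $\alpha$ is *regular* if $x+w>0$ and $\det M_{\alpha\alpha}\ne0$, the empty determinant being $1$. For $M\in R_0$, let $\deg M$ be the Brouwer degree of $x\mapsto\min(x,Mx)$ at the origin. We use the following standard facts [3, 8].

- **(D1)** The degree is constant along continuous paths in $R_0$. Every $SC$ matrix is in $R_0$ and has degree $1$.
- **(D2)** For almost every $q$, all solutions of LCP$(q,M)$ are regular. Whenever this is so and $M\in R_0$, we have $\deg M=\sum\operatorname{sign}\det M_{\alpha\alpha}$, summed over the solutions. In particular, if $\deg M\ne0$, then LCP$(q,M)$ is solvable for every $q$.
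- **(D3)** If $M\in R_0$, the solutions of LCP$(q,M)$ remain bounded when $q$ does.

Applying (D1) to the path $B-sA$, $0\le s\le1/t$, and rescaling gives the usual homotopy principle.

**Lemma 2.1** *Let $B\in SC$ and $t>0$. If EiCP$(A,B)$ has no solution with $\lambda\ge t$, then $tB-A\in R_0$ and $\deg(tB-A)=1$.*

The difficulty is that $-A$ need not belong to $R_0$. To deal with it, let

$$Z=\{z\ge0: Az\le0\}.$$

We call $A$ *balanced* if

$$\operatorname{sign}(A^Tz)_i=-\operatorname{sign}(Az)_i\qquad\text{for all } z\in Z,\ i=1,\dots,n. \tag{2.1}$$

Conditions that link a matrix to its transpose on such vectors go back to Eaves [5] and Gowda [7]. Under (2.1), every $z\in Z$ satisfies $A^Tz\ge0$ as well as $Az\le0$, and hence $z^TAz=0$.

The next lemma uses Hoffman's bound on each complementarity pattern, in the manner of Robinson [15].

**Lemma 2.2** *Let $A$ be balanced. There is a $\kappa>0$ such that, for every $r$ and every solution $x$ of LCP$(r,-A)$, some $z\in Z$ satisfies*

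$$\|x-z\|\le\kappa\|r\|,\qquad x^TAz=z^TAx=z^Tr=0.$$

**Proof:** Let $\alpha$ be the support of $x$, so that $Ax\le r$ and $(Ax)_\alpha=r_\alpha$. The system

$$z\ge0,\qquad z_i=0\ \ (i\notin\alpha),\qquad Az\le0,\qquad (Az)_\alpha=0$$

has the solution $0$, and $x$ violates each of its constraints by at most $\|r\|$. Hoffman's theorem [9] bounds the distance to the solution set of a feasible linear system by a constant times the largest violation. As there are finitely many sets $\alpha$, we obtain a solution $z$ with $\|x-z\|\le\kappa\|r\|$, where $\kappa$ depends only on $A$.

By (2.1), $(A^Tz)_\alpha=0$ as well, so $x^TAz=z^TAx=0$. Finally, $z^Tr=z^TAx$, because $z$ is supported in $\alpha$. □

Our criterion involves the linear system

$$u\ge0,\qquad Au\le0,\qquad u-Au>0. \tag{2.2}$$

Suppose that $A$ is balanced and that $u$ solves (2.2). Let $J$ be the support of $u$ and $\bar J$ its complement. Then

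$$(Au)_J=(A^Tu)_J=0,\qquad (Au)_{\bar J}<0<(A^Tu)_{\bar J}. \tag{2.3}$$

If $z\in Z$, then $u+z\in Z$, so $(u+z)^TA(u+z)=0$. Therefore $Z$ lies in the subspace

$$L=\{x: x_{\bar J}=0,\ A_{JJ}x_J=0\}.$$

In particular, all solutions of (2.2) have the same support $J$.

For $x\in L$ and small $s>0$, we have $u+sx\in Z$ and $(A(u+sx))_J=0$. By (2.1) and (2.3), $(A^Tx)_J=0$. Let $E$ be the orthogonal complement of $L$ in $\mathbb R^J$. With respect to the decomposition $\mathbb R^n=L\oplus E\oplus\mathbb R^{\bar J}$, we thus have

$$A=\begin{bmatrix}0&0&*\\0&D&*\\P&*&*\end{bmatrix}. \tag{2.4}$$

Here $D$ is nonsingular, and its eigenvalues are the nonzero eigenvalues of $A_{JJ}$. Some blocks may be empty.

To handle $D$, we need a result on pencils. The successive scaling in its proof is an idea of Fisher and Fuller [6].

**Lemma 2.3** *If $G\in\mathbb R^{m\times m}$ and $\det G>0$, there is an $H\in PD$ such that $G+\lambda H$ is nonsingular for all $\lambda\ge0$.*

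**Proof:** For $m=1$, take $H=1$. For $m=2$, let $\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, write $G-G^T=2g\Omega$, and choose $\sigma=\pm1$ with $\sigma g\ge0$. For $H=\delta I+\sigma\Omega$, we get

$$\det(G+\lambda H)=\det G+\lambda(2\sigma g+\delta\operatorname{tr}G)+\lambda^2(1+\delta^2).$$

This is positive for all $\lambda\ge0$ if $\delta>0$ and $\delta^2(\operatorname{tr}G)^2<4\det G$.

Let $m\ge3$. After an orthogonal similarity, $G+G^T$ is diagonal. If no $g_{ii}$ is positive, the principal minors $g_{ii}g_{jj}+g_{ij}^2$ are nonnegative, and they cannot all vanish because $G$ is nonsingular. After a permutation, $G$ therefore has a leading block $G_1$ of order $1$ or $2$ with positive determinant. Its Schur complement $G_2$ also has positive determinant.

By induction, there are suitable matrices $H_1,H_2$ for $G_1,G_2$. The compact segment from $G_i$ to $H_i$ consists of nonsingular matrices, so $\|(G_i+sH_i)^{-1}\|=O(1/(1+s))$ for $s\ge0$. Consequently, $\|(G_1+sH_1)^{-1}-G_1^{-1}\|=O(s)$.

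Put $H=\operatorname{diag}(\delta H_1,H_2)$. The leading block of $G+\lambda H$ is nonsingular, and its Schur complement is $G_2+\lambda H_2+O(\lambda\delta)$. For small $\delta>0$, this is nonsingular for all $\lambda\ge0$. □

We can now establish the criterion.

**Theorem 2.1** *For a balanced matrix $A$, the following statements are equivalent:*

*(i) EiCP$(A,B)$ has a solution for every $B\in SC$.*

*(ii) EiCP$(A,B)$ has a solution for every $B\in PD$.*

*(iii) Either (2.2) is infeasible, or $A_{JJ}$ has an odd number of positive real eigenvalues, where $J$ is the support of the solutions of (2.2).*

**Proof:** Clearly (i) implies (ii).

*(iii) implies (i).* Suppose that EiCP$(A,B)$ has no solution for some $B\in SC$. Let $B_s=(1-s)B+sI$ for $0\le s\le1$. Choose $\gamma,b>0$ such that $\|B_s\|\le b$ and $x^TB_sx\ge\gamma\|x\|^2$ for all these $s$ and all $x\ge0$.

If $x$ solves LCP$(0,tB_s-A)$ with $t>0$, then Lemma 2.2 with $r=tB_sx$ gives

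$$\gamma\|x\|^2\le x^TB_sx=(x-z)^TB_sx\le\kappa tb^2\|x\|^2.$$

Fix $t>0$ smaller than $\gamma/(\kappa b^2)$, than $1/\kappa$, and than every positive eigenvalue of every principal submatrix of $A$. Then $tB_s-A\in R_0$ for all $s$. By Lemma 2.1 and (D1),

$$\deg(tI-A)=1. \tag{2.5}$$

Take any $y\ge0$ with $A^Ty\ge0$. By (2.5), LCP$(-ty,tI-A)$ is solvable. Let $x$ be any solution, and put $r=t(x-y)$. Since $r\ge Ax$, we have $y^Tr\ge y^TAx\ge0$. As $x$ solves LCP$(r,-A)$, Lemma 2.2 yields

$$t\|x-y\|^2=(x-y)^Tr\le x^Tr=(x-z)^Tr\le\kappa t^2\|x-y\|^2.$$

Hence $x=y$. So $y$ is the only solution of LCP$(-ty,tI-A)$, and in particular $y\in Z$.

By Tucker's theorem [17], every matrix $A$ admits $y,z\ge0$ with $A^Ty\ge0$, $Az\le0$ and $y-Az>0$. We have just shown that this $y$ lies in $Z$, so $u=y+z$ solves (2.2). Since $A^Tu\ge0$, the vector $u$ is the only solution of LCP$(-tu,tI-A)$, and it is regular. By (D2) and (2.5), $\det(tI-A_{JJ})>0$. Thus $A_{JJ}$ has an even number of positive eigenvalues, and (iii) fails.

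*(ii) implies (iii).* Suppose that $u$ solves (2.2) and that $A_{JJ}$ has an even number of positive eigenvalues. Then $\det(-D)>0$ in (2.4). Take $H$ from Lemma 2.3 for $G=-D$, and define

$$K=\begin{bmatrix}0&0&P^T\\0&H&0\\-P&0&0\end{bmatrix},\qquad B=K+\epsilon I,\qquad \epsilon>0.$$

Then $B\in PD$, and

$$Kz=-Az,\qquad K^Tz=Az\qquad\text{for } z\in L. \tag{2.6}$$

We show that EiCP$(A,B)$ has no solution if $\epsilon$ is small.

Let $(\lambda,x)$ be a solution with $\|x\|=1$. Put $\theta=\lambda/(1+\lambda)$ and $t=\epsilon\theta$. Dividing (1.1) by $1+\lambda$, we obtain

$$\tilde w=tx+\theta Kx-(1-\theta)Ax\ge0,\qquad x^T\tilde w=0. \tag{2.7}$$

The implied constants below do not depend on $\epsilon$, $\lambda$ or $x$. Multiplying (2.7) by $u^T$ and using (2.6) gives

$$u^T\tilde w+\big[\theta(-Au)+(1-\theta)A^Tu\big]^Tx=t\,u^Tx.$$

By (2.3), the vector in brackets vanishes on $J$ and is bounded below by a positive constant on $\bar J$. Hence $\tilde w_J=O(t)$ and $x_{\bar J}=O(t)$.

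The $E$-component of (2.7) now reads $(\theta H-(1-\theta)D)x_E=O(t)$. This matrix is nonsingular for every $\theta\in[0,1]$, so its inverse is uniformly bounded and $x_E=O(t)$. Thus $x$ is within $O(t)$ of $L$, where $K+A$ vanishes. It follows that

$$r:=\tilde w+Ax=tx+\theta(K+A)x=O(t).$$

Since $x$ solves LCP$(r,-A)$, Lemma 2.2 provides a vector $z\in Z\subseteq L$ with $\|x-z\|=O(t)$. By that lemma and (2.6),

$$0=z^Tr=t\,z^Tx+\theta(x^TAz+z^TAx)=t\,z^Tx.$$

Therefore $1=x^T(x-z)=O(t)=O(\epsilon)$, which is impossible for small $\epsilon$. □

Note that $A$ need not be copositive. If $Z=\{0\}$, then $A$ is balanced and (2.2) is infeasible, so $A$ is universal. This covers the case where $A^T$ is an $S$ matrix. It also covers [11, Theorem 2.2]: for copositive $A$, every $z\in Z$ has $z^TAz=0$, so $-A\in R_0$ gives $Z=\{0\}$.

For rational $A$, both the hypothesis and the criterion can be checked in polynomial time. Indeed, $A$ is balanced if and only if, for each $i$, no $z\in Z$ satisfies any of the three linear systems

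$$\{(A^Tz)_i\le-1\},\qquad\{(Az)_i=0,\ (A^Tz)_i\ge1\},\qquad\{(A^Tz)_i=0,\ (Az)_i\le-1\}.$$

In (2.2), the strict inequality may be replaced by $u-Au\ge e$. The parity in (iii) is given by the sign of the lowest nonzero coefficient of $\det(tI-A_{JJ})$.

Recall that a copositive matrix is *copositive-plus* if $x\ge0$ and $x^TAx=0$ imply $(A+A^T)x=0$. Every positive semidefinite matrix, symmetric or not, has this property.

**Corollary 2.1** *A copositive-plus matrix $A$ fails to be universal if and only if (2.2) is feasible and $A_{JJ}$ has even rank. A symmetric copositive matrix $A$ fails to be universal if and only if it has even rank and $Au=0$ for some $u>0$.*

**Proof:** Each $z\in Z$ minimizes $x^TAx$ over $x\ge0$, with value zero, so $(A+A^T)z\ge0$. In the copositive-plus case, $A^Tz=-Az$. In the symmetric case, $Az=0$, and (2.2) becomes $u>0$, $Au=0$. In both cases $A$ is balanced.

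If $u$ solves (2.2), then $u_J>0$ is an interior minimizer of the quadratic form of $A_{JJ}$, which is therefore positive semidefinite. So the real eigenvalues of $D$ are positive. Nonreal eigenvalues occur in pairs, and the order of $D$ is the rank of $A_{JJ}$. The result follows from Theorem 2.1. □

For instance, the Laplacian of a graph with $n$ vertices and $k$ components is universal exactly when $n-k$ is odd. Neither [11, Theorem 2.2] nor the $S$ matrix condition applies to a Laplacian, because $Ae=0$.

## 3 Complexity of the General Copositive Case

We next show that some restriction such as (2.1) is needed for a polynomial criterion, unless P = NP. The reduction encodes a combinatorial problem in the signs of minors, as in Coxson's work on $P$ matrices [4].

Consider a graph on $m$ vertices and an integer $k$ with $2\le k\le m$. Deciding whether the graph has a clique of size $k$ is NP-complete [12]. Let $F$ be the adjacency matrix of the complementary graph, let $\delta=1/(2m^4)$, and put

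$$R=(k-\tfrac12)I-ee^T+m^2F,\qquad W=\begin{bmatrix}I&2I-\delta R\\0&I\end{bmatrix}.$$

Let $\alpha\subseteq\{1,\dots,2m\}$ be nonempty, with indicator vector $(\xi,\xi')\in\{0,1\}^m\times\{0,1\}^m$. As $W_{\alpha\alpha}$ is block triangular with identity diagonal blocks,

$$\beta(\alpha):=\det\begin{bmatrix}0&-e^T\\e&W_{\alpha\alpha}\end{bmatrix}=e^TW_{\alpha\alpha}^{-1}e=\|\xi-\xi'\|^2+\delta\,\xi^TR\xi'. \tag{3.1}$$

This determinant does not change if a matrix of the form $ef^T+ge^T$ is added to $W$.

Since $|R_{ij}|\le m^2$, we have $\beta(\alpha)\ge1/2$ when $\xi\ne\xi'$. When $\xi=\xi'$ and $s=e^T\xi$,

$$\beta(\alpha)=\delta\big[s(k-\tfrac12-s)+m^2\xi^TF\xi\big].$$

Hence all $\beta(\alpha)$ are positive if there is no clique of size $k$. If $\xi=\xi'$ is the indicator of such a clique, then $\beta(\alpha)=-\delta k/2$.

Finally, define

$$c=\frac1{2k}\begin{bmatrix}e\\(3+\delta/2)e\end{bmatrix},\qquad N=W-ec^T,\qquad A=\begin{bmatrix}0&e^T&0\\0&3ee^T-N&-e\\0&e^T&1\end{bmatrix}. \tag{3.2}$$

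The rows and columns of $A$ are indexed by $0,1,\dots,2m,*$. The entries of $N$ are less than $3$, so $A+A^T\ge0$ entrywise and $A$ is copositive.

**Theorem 3.1** *It is coNP-hard to decide whether a rational copositive matrix $A$ is universal, even if $A+A^T$ is entrywise nonnegative.*

**Proof:** We show that the matrix (3.2) is universal if and only if the graph has no clique of size $k$.

*Suppose that there is no such clique,* and that EiCP$(A,B)$ has no solution for some $B\in SC$. By Lemma 2.1, $M=tB-A$ is in $R_0$ and has degree $1$ for every $t>0$.

For nonempty $\alpha$, put $\sigma=\{0\}\cup\alpha\cup\{*\}$. Let $\Delta_\alpha(t,d)$ be the determinant of $M_{\sigma\sigma}$ with its first column replaced by $d_\sigma$. Exchanging the first and last columns and using (3.1), we find

$$\Delta_\alpha(0,e^*)=\det\begin{bmatrix}0&-e^T&0\\0&(N-3ee^T)_{\alpha\alpha}&e\\1&-e^T&-1\end{bmatrix}=-\beta(\alpha)<0.$$

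The first and last rows of $A$ show that $Z$ is the ray through $e^0$, and we have $B_{00}>0$. By compactness, we can fix $t>0$ so small that every $0\ne x\ge0$ with $Mx\ge0$ satisfies $x_0>0$ and $(Bx)_0>0$. We also take $t$ small enough that $\Delta_\alpha(t,e^*)<0$ for all $\alpha$.

Let $x$ solve LCP$(-e^*,M)$. Then $x\ne0$ and $Mx\ge0$, so $x_0>0$. Complementarity in row $0$ gives $x_1+\dots+x_{2m}=t(Bx)_0>0$. Moreover, $x_*=x^TMx$ is positive because $M\in R_0$. Hence the support of $x$ has the form $\sigma$ above.

By (D3), the same is true of all solutions of LCP$(-d,M)$ when $d$ is near $e^*$. Choose such a $d$ for which all solutions are regular and all $\Delta_\alpha(t,d)$ are negative. Each solution satisfies $M_{\sigma\sigma}x_\sigma=d_\sigma$, so Cramer's rule gives

$$x_0\det M_{\sigma\sigma}=\Delta_\alpha(t,d)<0.$$

By (D2), $\deg M\le0$, a contradiction.

*Suppose now that $\xi$ is the indicator of a clique of size $k$.* Let $y=(\xi,\xi)$, with support $\alpha$. On the clique, $(R\xi)_i=-1/2$. Therefore

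$$N^Ty=\begin{bmatrix}\xi-e\\3\xi-\delta R\xi-(3+\delta/2)e\end{bmatrix}$$

vanishes on $\alpha$ and is negative elsewhere. Define

$$a=e+\frac{Ny+y-e}{2k},\qquad X=N-ae^T,\qquad A'=\begin{bmatrix}-X&-e\\-e^T&1\end{bmatrix},\qquad u=\begin{bmatrix}y\\2k\end{bmatrix}.$$

Using $e^Ty=a^Ty=2k$, we obtain

$$A'u=(y-e,\,0),\qquad A'^Tu=(-N^Ty,\,0).$$

Thus $A'$ and $u$ satisfy (2.2) and (2.3) with $J=\alpha\cup\{*\}$.

Next, replace $W$ by $X$ in the determinant (3.1), and add to its first column $1/(2k)$ times each of the other columns. As $X_{\alpha\alpha}e=-2ke$, that column becomes $(-1,0,\dots,0)^T$. Hence $\det X_{\alpha\alpha}=-\beta(\alpha)>0$.

It follows that $u_J$ spans both the left and the right kernel of $A'_{JJ}$. So the adjugate of $-A'_{JJ}$ is $\rho\,u_Ju_J^T$, and $\rho>0$ because its last diagonal entry is $\det X_{\alpha\alpha}$. Consequently,

$$\det(tI-A'_{JJ})=\rho\|u\|^2t+O(t^2),$$

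and $A'_{JJ}$ has an even number of positive eigenvalues.

If $z\ge0$ and $A'z\le0$, then $0\ge u^TA'z=(A'^Tu)^Tz\ge0$. This forces $z_{\bar J}=0$ and $A'_{JJ}z_J=0$, so $z$ is a nonnegative multiple of $u$. Hence $A'$ is balanced. By Theorem 2.1, EiCP$(A',B')$ has no solution for some $B'\in PD$.

Let $v=(3e-a,\,2)$ and $p=(e,0)$. Then

$$A=\begin{bmatrix}0&p^T\\0&A'+vp^T\end{bmatrix},\qquad\text{and we set}\qquad B=\begin{bmatrix}1&0\\v&\mu B'\end{bmatrix},$$

with $\mu>0$ so large that $B\in PD$. Suppose that $\lambda>0$ and $x=(x_0,x')$ solve EiCP$(A,B)$. Since $p^Tx'\ge0$, complementarity in row $0$ gives $\lambda x_0=p^Tx'$. So $x'\ne0$, and the remaining rows of $w$ equal $(\lambda\mu B'-A')x'$. This is a solution of EiCP$(A',B')$, a contradiction. □

## 4 Existence of a Solution for Most Matrices

In this section, $A$ has independent standard normal entries. A copositive matrix has a nonnegative diagonal, so [11, Theorem 2.2] applies with probability at most $2^{-n}$.

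Let $v(A)=\max_y\min_xy^TAx$, with $x$ and $y$ in the unit simplex. Then $A^T$ is an $S$ matrix exactly when $v(A)>0$. The identities $v(A+see^T)=v(A)+s$ and $v(-A^T)=-v(A)$ show that $\Pr(v(A)=0)=0$ and $\Pr(v(A)>0)=1/2$. Balanced matrices have $v(A)\ge0$, so Theorem 2.1 does not raise this probability. A different argument is needed for the other half of the matrices.

Write $y^-=\max(-y,0)$. We use Chernoff's bound and the following standard estimates [18]:

- $\Pr(\|A\|>3\sqrt n)\le e^{-n/2}$.
- A standard normal vector $h\in\mathbb R^k$, $k\le n$, satisfies $\Pr(\|h\|>4\sqrt n)\le e^{-9n/2}$.
- For $0<\eta\le1$, the unit sphere of $\mathbb R^k$ contains an $\eta$-net of at most $(3/\eta)^k$ points.

**Lemma 4.1** *Let $\zeta\in\mathbb R^n$ be standard normal, and let $\mathcal F$ be an event determined by $|\zeta_1|,\dots,|\zeta_n|$ and by a random variable independent of $\zeta$. For $0<\eta\le1$,*

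$$\Pr\big(\mathcal F,\ \|\zeta^-\|\le11\eta\sqrt n\big)\le2^{-n}e^{123\sqrt\eta\,n}\Pr(\mathcal F)^{1/2}.$$

**Proof:** The indicator of $\|\zeta^-\|\le11\eta\sqrt n$ is at most $\exp(121\eta n-\|\zeta^-\|^2/\eta)$. The average of this function over the signs of the $\zeta_i$ is

$$2^{-n}e^{121\eta n}\prod_i\big(1+e^{-\zeta_i^2/\eta}\big).$$

Also, $\mathbb E(1+e^{-\zeta_i^2/\eta})^2\le1+3(1+2/\eta)^{-1/2}\le e^{3\sqrt\eta}$. The Cauchy–Schwarz inequality completes the proof. □

**Theorem 4.1** *There is an absolute constant $c>0$ such that the following statements hold for all sufficiently large $n$, when $A\in\mathbb R^{n\times n}$ has independent standard normal entries.*

*(i) With probability at least $1-e^{-cn}$, simultaneously for all $B\in SC$, EiCP$(A,B)$ has a solution with $\lambda\ge c\sqrt n/\|B\|$.*

*(ii) With probability at least $40^{-n}$, EiCP$(A,B)$ has no solution for some $B\in PD$.*

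**Proof:** *(i)* Put $M=-A$. Let $0<\eta\le10^{-3}$ be a constant to be chosen at the end, and let $d=\lceil\eta n\rceil$. Choose $0<\delta\le\eta^2/4$ such that $3e^8\delta^{\eta/2}\le1/4$. Call a unit vector $x\ge0$ *critical* if

$$\|Mx-w-\mu e\|\le\delta\sqrt n\qquad\text{for some }\mu\ge0,\ w\ge0\text{ with }x^Tw=0.$$

Suppose that, for some $B\in SC$, there is no solution with $\lambda\ge t:=\delta\sqrt n/\|B\|$. By Lemma 2.1 and (D2), LCP$(-e,tB+M)$ has a solution. This solution is nonzero, and its normalization is critical.

It thus suffices to show that critical vectors exist with exponentially small probability. The idea is that each support has probability about $2^{-n}$ of carrying a critical vector, and such a vector nearly always forces $e^TMe$ to be unusually large.

*Step 1: Reduction to a net.* Fix a nonempty set $\alpha$ of size $k$, and let $\ell=\min(d,k)$. Take an orthonormal basis $f_1,\dots,f_k$ of $\mathbb R^\alpha$ with $f_1=e/\sqrt k$. Let $G$ be the $(k-\ell)\times k$ matrix with rows $f_i^TM_{\alpha\alpha}$, $i>\ell$. It has independent standard normal entries, and it is independent of the pair formed by $M^Te$ and the rows of $M$ outside $\alpha$. Almost surely, $\dim\ker G=\ell$.

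If $k>\ell$, let $\mathcal D_\alpha$ be the event that $\|G\|\le3\sqrt n$ and $\|G^Ty\|\le\sqrt{\delta n}$ for some unit vector $y$. If $k=\ell$, let $\mathcal D_\alpha$ be empty. On $\mathcal D_\alpha$, some point $y'$ of a fixed $\sqrt\delta$-net satisfies $\|G^Ty'\|^2\le16\delta n$. For each $y'$, this has probability at most

$$e^{8n}\,\mathbb E\exp\big(-\|G^Ty'\|^2/(2\delta)\big)\le e^{8n}\delta^{k/2}.$$

Hence $\Pr(\mathcal D_\alpha)\le(3/\sqrt\delta)^{k-d}e^{8n}\delta^{k/2}\le4^{-n}$.

Given $G$, choose uniformly at random a linear isometry $V$ from $\mathbb R^\ell$ onto $\ker G\subseteq\mathbb R^\alpha\subseteq\mathbb R^n$. Fix an $\eta$-net $\mathcal N$ of the unit sphere of $\mathbb R^\ell$ with at most $(3/\eta)^d$ points.

Assume that $\|M\|\le3\sqrt n$, that $\mathcal D_\alpha$ fails, and that $x$ is critical with support $\alpha$. Since $f_i\perp e$ for $i>\ell$, we have $\|Gx\|\le\delta\sqrt n$. So $x$ is within $\sqrt\delta\le\eta/2$ of $\ker G$, and within $\eta$ of a unit vector of $\ker G$. Thus $\nu=Va$ satisfies $\|\nu-x\|\le2\eta$ for some $a\in\mathcal N$. It follows that

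$$\|\nu^-\|\le2\eta,\qquad\|(M\nu)^-\|\le7\eta\sqrt n. \tag{4.1}$$

*Step 2: One point of the net.* Fix $\alpha$ and $a\in\mathcal N$, and consider the unconditioned law of $\nu=Va$. By orthogonal invariance, $\nu$ is uniform on the unit sphere of $\mathbb R^\alpha$. Multiplying it by an independent $\chi_k$ variable gives a standard normal vector $h\in\mathbb R^\alpha$. Put

$$g=\big((M\nu)_j\big)_{j\notin\alpha},\qquad\rho=e^T\nu,\qquad b=e-\rho\nu\in\mathbb R^n.$$

Then $b\perp\nu$ and $\|b\|\le\sqrt n$.

Conditionally on $h$, the variables $g$ and $e^TMb$ are jointly normal and centered. The vector $g$ is standard, $e^TMb$ has variance $n\|b\|^2$, and its covariance with each $g_j$ is $\nu^Tb=0$. Therefore $\zeta=(h,g)$ is standard normal in $\mathbb R^n$, and $e^TMb=\sqrt n\,\|b\|\,\omega$ with $\omega$ standard normal and independent of $\zeta$. Moreover, (4.1) and $\|h\|\le4\sqrt n$ imply $\|\zeta^-\|\le11\eta\sqrt n$.

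If $n/3\le k\le2n/3$, let $\mathcal F$ be the event that at least one of the inequalities

$$\|h\|_1\ge\tfrac34k,\qquad\|h\|\le\tfrac32\sqrt k,\qquad\|g\|_1\ge\tfrac34(n-k),\qquad\omega\ge-\tfrac1{30}\sqrt n \tag{4.2}$$

fails. Since $\mathbb E|\zeta_i|=\sqrt{2/\pi}>3/4$, Chernoff's bound gives $\Pr(\mathcal F)\le e^{-c_0n}$ for large $n$, where $c_0>0$ does not depend on $\eta$. For the other values of $k$, let $\mathcal F$ be the whole probability space. There are at most $2^{n+1}e^{-n/18}$ sets $\alpha$ of this second kind.

If (4.1) holds and $\mathcal F$ fails, then (4.2) gives

$$\rho=\|\nu\|_1-2\|\nu^-\|_1\ge\Big(\tfrac1{\sqrt{12}}-4\eta\Big)\sqrt n,$$

$$e^TM\nu\ge\|g\|_1-2\|(M\nu)^-\|_1\ge\Big(\tfrac14-14\eta\Big)n.$$

For $\eta\le10^{-3}$, the product of the two coefficients exceeds $1/15$. Hence

$$e^TMe=\rho\,e^TM\nu+e^TMb>n^{3/2}/30. \tag{4.3}$$

*Step 3: Summation.* The event (4.3) does not depend on $\alpha$ or $a$. It has probability at most $e^{-n/1800}$, since $e^TMe$ is centered normal with variance $n^2$.

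Exclude this event, the event $\|M\|>3\sqrt n$, and all the events $\mathcal D_\alpha$. If a critical vector exists, then for some $\alpha$ and $a$, either $\|h\|>4\sqrt n$, or $\mathcal F$ holds together with $\|\zeta^-\|\le11\eta\sqrt n$. By Lemma 4.1, a critical vector therefore exists with probability at most

$$e^{-n/1800}+e^{-n/2}+2^{-n}+\Big(\frac3\eta\Big)^{\eta n+1}\Big[2^ne^{-9n/2}+e^{123\sqrt\eta\,n}\big(e^{-c_0n/2}+2e^{-n/18}\big)\Big].$$

For a sufficiently small constant $\eta$, this decays exponentially in $n$. Taking $c\le\delta$ small enough proves (i).

*(ii)* Consider the event

$$-\tfrac1n<A_{11}<0,\qquad A_{1j}\ge1,\quad A_{j1}\le-1,\quad A_{ij}\le n\qquad(i,j\ge2).$$

Its probability is of order $n^{-1}\tau^{2n}$, where $\tau=\Pr(A_{12}\ge1)=0.1586\ldots$ and $\tau^2>1/40$. Take

$$B=\begin{bmatrix}1&0\\ne&\mu I\end{bmatrix},$$

with $\mu$ so large that $B\in PD$. Suppose that, on this event, $\lambda>0$ and $x=(x_1,x')\ne0$ solve (1.1). From $w_1\ge0$ we get $e^Tx'\le(\lambda-A_{11})x_1$, so $x_1>0$. For $j\ge2$,

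$$w_j\ge(\lambda n+1)x_1-n\,e^Tx'\ge(1+nA_{11})x_1>0.$$

Thus $x'=0$ and $w_1=(\lambda-A_{11})x_1>0$, which contradicts $x^Tw=0$. □

Both estimates in (i) have the best possible order. By (ii), the failure probability cannot decay faster than exponentially. For $B=I$, every solution has $\lambda\le\|A\|$, and $\|A\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$.

## 5 Conclusions

The existence theorem of [11] has been extended to a necessary and sufficient condition for balanced matrices, verifiable in polynomial time. This settles the positive semidefinite, copositive-plus and symmetric copositive cases. The criterion does not cover every copositive matrix, and the general copositive problem is coNP-hard. The conclusion of that theorem also holds for all matrices outside a set of Gaussian measure $e^{-\Theta(n)}$. We do not know the exact exponential rate, or whether most matrices have a certificate of universality that can be found in polynomial time.

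## References

[1] S. Adly, *The maximum number of Pareto eigenvalues of a real matrix of order four is 23*, arXiv:2607.29580, 2026.

[2] C. P. Brás, A. N. Iusem, and J. J. Júdice, *On the quadratic eigenvalue complementarity problem*, Journal of Global Optimization **66** (2016), 153–171.

[3] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[4] G. E. Coxson, *The P-matrix problem is co-NP-complete*, Mathematical Programming **64** (1994), 173–178.

[5] B. C. Eaves, *The linear complementarity problem*, Management Science **17** (1971), 612–634.

[6] M. E. Fisher and A. T. Fuller, *On the stabilization of matrices and the convergence of linear iterative processes*, Proceedings of the Cambridge Philosophical Society **54** (1958), 417–425.

[7] M. S. Gowda, *Pseudomonotone and copositive star matrices*, Linear Algebra and its Applications **113** (1989), 107–118.

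[8] M. S. Gowda, *Applications of degree theory to linear complementarity problems*, Mathematics of Operations Research **18** (1993), 868–879.

[9] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards **49** (1952), 263–265.

[10] A. N. Iusem, J. J. Júdice, V. Sessa, and H. D. Sherali, *On the numerical solution of the quadratic eigenvalue complementarity problem*, Numerical Algorithms **72** (2016), 721–747.

[11] J. J. Júdice, H. D. Sherali, I. M. Ribeiro, and S. S. Rosa, *On the asymmetric eigenvalue complementarity problem*, Optimization Methods and Software **24** (2009).

[12] R. M. Karp, *Reducibility among combinatorial problems*, Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[13] S. Z. Németh, *Characterizations of subdual cones via scalar monotonicity and applications to complementarity problems*, arXiv:2608.21005, 2026.

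[14] M. Queiroz, J. Júdice, and C. Humes Jr., *The symmetric eigenvalue complementarity problem*, Mathematics of Computation **73** (2004), 1849–1863.

[15] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Mathematical Programming Study **14** (1981), 206–214.

[16] A. Sasaki, S. Demassey, and V. Sessa, *Localization of complementarity eigenvalues*, arXiv:2601.15789, 2026.

[17] A. W. Tucker, *Dual systems of homogeneous linear relations*, Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 3–18.

[18] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, pp. 210–268.
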